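\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\numberwithin{equation}{section}
\begin{document}

\title{On characterizations based on a single regression\\ of record values with two covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that one regression of $g(R_n)$ on any earlier and any later record value characterizes the exponential distribution among all continuous distributions. The function $g$ need only be locally integrable and not almost surely constant. We also find all pairs of continuous distributions with a common support for which a linear combination $\sum c_jg(R_{m+j})$ of intermediate records has the same non-constant regression on $R_m$ and $R_{m+N}$. Their hazards are proportional, apart from an explicit polynomial exception, which disappears when $\sum c_j\,j(N-j)\ne0$. \\

\noindent {\it AMS Subject Classification}. 62G30, 62E10, 39B22.
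\end{abstract}

\section{Introduction and results}

How much does the regression of a record value on one earlier and one later record value say about the parent distribution? We study this question for continuous distributions, with no smoothness assumptions. Let $X,X_1,X_2,\ldots$ be independent with a common continuous distribution function $F$. The upper record values $R_1<R_2<\ldots$ are the successive distinct values of the running maximum of $X_1,X_2,\ldots$. Let $l_F\ge-\infty$ and $r_F\le\infty$ be the endpoints of the support, and put
\[
H_F(x)=-\ln(1-F(x)),\qquad Q_F(a)=\inf\{x:H_F(x)\ge a\},\quad a>0.
\]
The function $Q_F$ is strictly increasing and left-continuous, and $H_F(Q_F(a))=a$. It is affine exactly when $F$ is exponential, that is, when for some $\theta>0$
\begin{equation}\label{exp}
F(x)=1-e^{-\theta(x-l_F)},\qquad x\ge l_F>-\infty .
\end{equation}

Let $B_{k,r}$ be a beta variable with parameters $k$ and $r$. Yanev et al.\ (2008) show that (\ref{exp}) implies, for $1\le k\le n-1$ and $r\ge1$,
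\begin{equation}\label{single}
E[g(R_n)\,|\,R_{n-k}=u,R_{n+r}=v]=E\,g(u+(v-u)B_{k,r}).
\end{equation}
They take $g=h^{(k+r-1)}$ and write the right-hand side as
\[
\frac{(k+r-1)!}{(k-1)!(r-1)!}\,\frac{\partial^{k+r-2}}{\partial u^{r-1}\partial v^{k-1}}\left(\frac{h(v)-h(u)}{v-u}\right);
\]
the beta form is from Yanev (2017). Under regularity conditions, the converse is due to Bairamov et al.\ (2005) for $k=r=1$, and to Yanev et al.\ (2008) when one covariate is adjacent to $R_n$.

For non-adjacent covariates, Theorem~1 of Yanev and Ahsanullah (2009) uses two regressions. If $\lambda_{k,r}(u,v)$ is the left-hand side of (\ref{single}) divided by the right-hand side, their condition for (\ref{exp}) reads
\begin{equation}\label{YA}
\lambda_{k,r}(u,v)=\lambda_{k-1,r}(s,v),\qquad l_F<u<s<v.
\end{equation}
There $F$ is absolutely continuous, and $g$ is continuous and subject to a non-vanishing condition that excludes constants. The result closest to ours is that of Yanev (2012), who shows that (\ref{single}) alone is sufficient under further assumptions. Among them, $F$ has $\max(k,r)$ continuous derivatives, the hazard rate has a positive limit at $l_F$ and is nowhere constant near $l_F$, several derivatives of $F$ and $g$ are finite at $l_F$, and $g'(l_F+)\ne0$. Yanev (2012, 2017) raises the question of weakening these assumptions. Sums of record values are treated by Akhundov and Nevzorov (2007) and by Yanev (2010), who leaves the general non-adjacent case open.

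We treat single record values, sums and spacings together. Throughout, $m\ge1$ and $N\ge2$ are integers, and $c_1,\ldots,c_{N-1}$ are real numbers, not all zero. The function $g$ is a real Borel function on $(l_F,r_F)$, locally integrable on this open interval with respect to $F$. Define
\[
\psi_F(u,v)=E\Big[\sum_{j=1}^{N-1}c_j\,g(R_{m+j})\,\Big|\,R_m=u,\ R_{m+N}=v\Big]
\]
as the mean of the conditional distribution. To make this explicit, let
\[
p(t)=\sum_{j=1}^{N-1}c_j\frac{(N-1)!\;t^{j-1}(1-t)^{N-j-1}}{(j-1)!\,(N-j-1)!},\qquad
Tf(a,b)=\int_0^1f(a+(b-a)t)\,p(t)\,dt .
\]
The Bernstein polynomials are linearly independent, so $p\ne0$. The variables $H_F(R_n)$ are the points of a unit Poisson process, and $R_n=Q_F(H_F(R_n))$ almost surely (see Nevzorov (2001)). Given two Poisson points, those between them are uniform order statistics. Hence
\begin{equation}\label{version}
\psi_F(u,v)=T(g\circ Q_F)(H_F(u),H_F(v)),\qquad 0<F(u)<F(v)<1,
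\end{equation}
and we always use this version. An identity in $(u,v)$ holds {\it almost surely} (a.s.) if it does so under the law of $(R_m,R_{m+N})$. Equivalently, it holds at $(Q_F(a),Q_F(b))$ for Lebesgue almost all $0<a<b$.

\medskip
{\bf Theorem 1.} {\it Let $F$ be continuous, and let $g$ be locally integrable on $(l_F,r_F)$ with respect to both $F$ and Lebesgue measure. Suppose that $\psi_F$ is not constant and that
\begin{equation}\label{kappa}
\sum_{j=1}^{N-1}c_j\,j(N-j)\ne0 .
\end{equation}
Then $F$ is exponential if and only if
\begin{equation}\label{main}
\psi_F(u,v)=\sum_{j=1}^{N-1}c_j\,E\,g(u+(v-u)B_{j,N-j})\qquad\mbox{a.s.}
\end{equation}}

Here $F$ may a priori be singular, and its support may have gaps or be unbounded below. If all $c_j\ge0$, then (\ref{kappa}) is automatic, and by Theorem~3 below $\psi_F$ is constant only when $g(X)$ is degenerate. This gives the following.

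\medskip
{\bf Corollary 1.} {\it Let $F$ be continuous, let $g$ be locally integrable as in Theorem~1, and let $g(X)$ be non-degenerate. Fix $1\le k\le n-1$ and $r\ge1$. Then $F$ is exponential if and only if (\ref{single}) holds a.s. The same is true of (\ref{main}) for any non-negative $c_j$, not all zero.}

\medskip
Non-degeneracy cannot be dropped, since a constant $g$ satisfies (\ref{single}) for every $F$. On the other hand, $g$ need not be monotone or continuous anywhere. For example, it may be the indicator of any Borel set $D$ with $0<\Pr(X\in D)<1$. The first part of the corollary removes the smoothness and endpoint assumptions of Yanev (2012). The second part settles the problem on sums in Yanev (2010).

The corollary also contains the characterization by (\ref{YA}). Indeed, (\ref{YA}) makes $\lambda_{k,r}(u,v)$ a continuous function $\lambda(v)$ of $v$ alone, and letting $u\uparrow v$ gives $g(v)=\lambda(v)g(v)$. As the ratios are defined, $g$ vanishes on no interval. Thus $\lambda=1$, which is (\ref{single}).

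Next we compare two general distributions and drop (\ref{kappa}). Put
\[
\mu_i=\int_0^1t^ip(t)\,dt=\sum_{j=1}^{N-1}c_j\frac{j(j+1)\cdots(j+i-1)}{N(N+1)\cdots(N+i-1)},
\]
\[
\alpha=\mu_0-\mu_1,\qquad \beta=\mu_1,\qquad \nu=\min\{i\ge2:\mu_i\ne\mu_1\}.
\]
We have $\nu\le N$. Otherwise $\int_0^1t^i(1-t)p\,dt=0$ for $1\le i\le N-1$, which would give $\int_0^1t(1-t)p^2dt=0$. Since
\begin{equation}\label{second}
\mu_1-\mu_2=\int_0^1t(1-t)p(t)\,dt=\frac{1}{N(N+1)}\sum_{j=1}^{N-1}c_j\,j(N-j),
\end{equation}
condition (\ref{kappa}) says that $\nu=2$.

\medskip
{\bf Theorem 2.} {\it Let $F$ and $G$ be continuous distribution functions with the same support, and let $g$ be locally integrable with respect to both. Suppose that $\psi_F$ is not constant. Then the equality $\psi_F=\psi_G$ is necessary and sufficient for at least one of the following to hold.

(i) $1-G=(1-F)^\theta$ for some $\theta>0$.

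(ii) There are polynomials $P$ and $\tilde P$ of degree less than $\nu$ such that $P(H_F)=\tilde P(H_G)$ on $(l_F,r_F)$, and $g$ equals this function almost everywhere with respect to both $F$ and $G$.}

\medskip
If $\nu=2$, the polynomials in (ii) are affine and non-constant. Since $H_F$ and $H_G$ both tend to $0$ at $l_F$, (ii) then implies (i).

\medskip
{\bf Corollary 2.} {\it Under the assumptions of Theorem~2 and (\ref{kappa}), $\psi_F=\psi_G$ if and only if $1-G$ is a positive power of $1-F$. In particular, this applies to the regression of $g(R_n)$ on $R_{n-k}$ and $R_{n+r}$ whenever $g(X)$ is non-degenerate.}

\medskip
The last theorem shows that the polynomial dependence in (ii) can be recognized from the regression itself.

\medskip
{\bf Theorem 3.} {\it Let $F$ be continuous, let $g$ be locally integrable with respect to $F$, and let $g(X)$ be non-degenerate. Let $A$, $B$, $C$ be real numbers. The identity
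\begin{equation}\label{linear}
\psi_F(u,v)=Ag(u)+Bg(v)+C\qquad\mbox{a.s.}
\end{equation}
is necessary and sufficient for the following: $(A,B,C)=(\alpha,\beta,0)$, and $g\circ Q_F$ equals almost everywhere a polynomial of degree less than $\nu$.}

\medskip
Taking $A=B=0$, we see that a non-degenerate $g(X)$ can give a constant $\psi_F$ only if $\alpha=\beta=0$. Taking $g(x)=x$, we see that whenever (\ref{kappa}) fails, the Weibull law with $Q_F(a)=a^2$ satisfies (\ref{main}). So (\ref{kappa}) cannot be omitted from Theorem~1. For spacings we obtain the following.

\medskip
{\bf Corollary 3.} {\it Let $F$ be continuous and $1\le i<j\le N-1$. Consider the identity
\[
E[R_{m+j}-R_{m+i}\,|\,R_m=u,R_{m+N}=v]=\frac{j-i}{N}(v-u)\qquad\mbox{a.s.}
\]
If $i+j\ne N$, it holds if and only if $F$ is exponential. If $i+j=N$, it holds if and only if $l_F$ is finite and $Q_F(a)=l_F+Aa+Ba^2$ with $A,B\ge0$, $A+B>0$.}

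\medskip
The appearance of the Weibull law with shape $1/2$ was discovered by Akhundov and Nevzorov (2008) for $N=3$. Theorem~2 of Yanev and Ahsanullah (2009) lists this law and the exponential as the only solutions of an identity between two regressions of a spacing. That list needs amending: when $i+j=N$, the law with $Q_F(a)=a+a^2$ makes both sides of their identity equal to $j-i$.

The main step in the proofs is algebraic. Lemmas 1 and 2 show that equality of two regressions forces certain functions to be rational, and this replaces the smoothness assumptions. The case $y=z$ of Lemma~1 is a form of Kronecker's classical finite-rank criterion for rationality. Expansion at the diagonal, which we use afterwards, is the usual tool in equality problems for means with smooth generators; see Losonczi et al.\ (2019). The smoothing argument for Theorem~3 is standard for mean value equations. Sections 2--4 contain the proofs.

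\section{Proof of Theorem 1}

Put $J=(0,\infty)$ and $d=\deg p$. If $f$ is smooth near $a$, Taylor's formula gives, as $b\downarrow a$,
\begin{equation}\label{taylor}
Tf(a,b)-\alpha f(a)-\beta f(b)=\frac{\mu_\nu-\mu_1}{\nu!}f^{(\nu)}(a)(b-a)^\nu+O((b-a)^{\nu+1}).
\end{equation}
The left-hand side vanishes identically for polynomials of degree less than $\nu$. If $f$ is only locally integrable and $z$ is a $(d+1)$-fold indefinite integral of $f$, then $z\in C^d$, and integration by parts gives $Tf=Sz$, where
\begin{equation}\label{parts}
Sz(a,b)=\sum_{i=0}^d(-1)^i\,\frac{p^{(i)}(1)z^{(d-i)}(b)-p^{(i)}(0)z^{(d-i)}(a)}{(b-a)^{i+1}} .
\end{equation}
In particular, $Tf$ is continuous for $a<b$.

Theorems 1 and 2 both lead to the equation
\begin{equation}\label{E}
Tf(a,b)=T\tilde f(\phi(a),\phi(b))\quad(0<a<b),\qquad f=\tilde f\circ\phi .
\end{equation}
Whenever we refer to (\ref{E}), $\phi$ is a strictly increasing left-continuous map of $J$ into an open interval $\tilde J$, and $f$, $\tilde f$ are locally integrable on $J$, $\tilde J$, respectively. We denote $(d+1)$-fold indefinite integrals of $f$ and $\tilde f$ by $z$ and $w$.

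We need three lemmas. Let $\mathcal R$ be the ring of functions on $J\times J$ that are finite sums $\sum_iA_i(a)B_i(b)$, with arbitrary real functions $A_i$, $B_i$. Write $\Delta y(a,b)=y(b)-y(a)$. For functions $x,y$ on $J$, we say that $y$ is {\it rational in} $x$ if $y=\rho\circ x$ outside a finite set for some real rational function $\rho$.

\medskip
{\bf Lemma 1.} {\it Let $x,y,z$ be real functions on $J$, with $x$ injective. Suppose that for some integer $i\ge0$ and some $K\in\mathcal R$,
\[
(\Delta y)^i\,\Delta z=K\,\Delta x\qquad\mbox{for } a<b.
\]
Then $y$ or $z$ is rational in $x$.}

\medskip
{\bf Proof.} The function $D=(\Delta y)^i\Delta z-K\Delta x$ vanishes for $a\le b$. Therefore $D(a,b)D(b,a)=0$ on all of $J\times J$. Expanding this product shows that $(\Delta y)^{2i}(\Delta z)^2$ lies in the ideal $\Delta x\cdot\mathcal R$. Hence so does $(\Delta y\,\Delta z)^{2i+2}$.

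Let $\mathcal A_0$ be the algebra of all real functions on $J$. The natural map of $\mathcal A_0\otimes_{\mathbb R}\mathcal A_0$ onto $\mathcal R$ is an isomorphism, because $\sum A_j(a)B_j(b)\equiv0$ with linearly independent $B_j$ forces every $A_j=0$. Let $\mathcal A$ be the quotient of $\mathcal A_0$ by the ideal of functions with finite support. It is reduced, that is, it has no non-zero nilpotent elements. A non-zero polynomial in $x$ has finitely many zeros in $J$, so it is invertible in $\mathcal A$. Thus $\mathcal A$ contains the field $L=\mathbb R(x)$, and we must show that $y\in L$ or $z\in L$.

The natural homomorphism $\mathcal R\to\mathcal A\otimes_L\mathcal A$ sends $\Delta x$ to $0$. So the image of $\Delta y\,\Delta z$, namely
\[
\xi=1\otimes yz-y\otimes z-z\otimes y+yz\otimes1,
\]
is nilpotent. The tensor product of two reduced commutative algebras over a field of characteristic zero is reduced (Bourbaki (1990), Chapter V, \S15). Hence $\xi=0$.

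If neither $y$ nor $z$ is in $L$, there is an $L$-linear map $\lambda:\mathcal A\to L$ with $\lambda(1)=0$, $\lambda(y)\ne0$ and $\lambda(z)\ne0$. Then $(\lambda\otimes\lambda)(\xi)=-2\lambda(y)\lambda(z)\ne0$, a contradiction. The lemma is proved.

\medskip
{\bf Lemma 2.} {\it Equation (\ref{E}) implies at least one of the following.

(a) $\phi$ is a linear fractional function on $J$.

(b) $z$ is a rational function on $J$, and there is a rational function $W$ without poles in $\phi(J)$ such that $w^{(i)}=W^{(i)}$ on $\phi(J)$ for $0\le i\le d$.}

\medskip
{\bf Proof.} Let $x$ be the identity map of $J$, and let $\gamma=(-1)^dp^{(d)}$, a non-zero constant. By (\ref{parts}) and (\ref{E}), there are $K_1,K_2\in\mathcal R$ such that for $a<b$
\begin{equation}\label{two}
\begin{split}
(\Delta x)^{d+1}\,Tf&=\gamma\,\Delta z+K_1\,\Delta x,\\
(\Delta\phi)^{d+1}\,Tf&=\gamma\,\Delta(w\circ\phi)+K_2\,\Delta\phi .
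\end{split}
\end{equation}
Eliminating $Tf$, we find $K_3,K_4\in\mathcal R$ such that for $a<b$
\[
(\Delta\phi)^{d+1}\Delta z=K_3\,\Delta x,\qquad(\Delta x)^{d+1}\Delta(w\circ\phi)=K_4\,\Delta\phi .
\]
By Lemma~1, one of $\phi$, $z$ is rational in $x$, and one of $x$, $w\circ\phi$ is rational in $\phi$. Consider the two statements
\begin{equation}\label{stat}
z\mbox{ is rational in }x;\qquad w\circ\phi\mbox{ is rational in }\phi .
\end{equation}

Suppose both are false. Then $\phi=\rho$ and $\tilde\rho\circ\phi=x$ outside a finite set, with $\rho$, $\tilde\rho$ rational. So $\tilde\rho\circ\rho$ is the identity, and $\rho$ has degree one. As $\phi$ is locally bounded and left-continuous, $\rho$ has no pole in $J$ and $\phi=\rho$ throughout $J$. This is (a).

It remains to show that either statement in (\ref{stat}) implies (b). By continuity, the first gives the first half of (b). The second gives the second half. Indeed, let $w\circ\phi=W\circ\phi$ outside a finite set. By left-continuity, each point of $\phi(J)$ is the limit of a strictly increasing sequence of zeros of $w-W$. Since $w\in C^d$, this point is not a pole of $W$, and by Rolle's theorem the derivatives of $w-W$ of order at most $d$ vanish there.

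Finally, each statement in (\ref{stat}) implies the other. Let $V$ be any rational function, and let $\omega$ be the $(d+1)$th power of its denominator in lowest terms. By (\ref{parts}), $\omega(a)\omega(b)SV(a,b)$ is a polynomial divided by $(b-a)^{d+1}$. It is bounded for $a<b$ in a compact interval free of poles, because there $SV=T(V^{(d+1)})$. Hence it is a polynomial. Apply this with $V=z$ or $V=W$, according to which statement holds. In both cases $Tf$ agrees for $a<b$ with an element of $\mathcal R$. Then (\ref{two}) gives $\Delta z=K_5\Delta x$ and $\Delta(w\circ\phi)=K_6\Delta\phi$ for $a<b$, with $K_5,K_6\in\mathcal R$. Lemma~1, with $i=0$ and its functions $y$ and $z$ equal, yields both statements. The lemma is proved.

\medskip
{\bf Lemma 3.} {\it Suppose that (\ref{E}) and (b) hold and that $Tf$ is not constant. Then the rational functions $P=z^{(d+1)}$ and $\tilde P=W^{(d+1)}$ are not constant. There is a dense open set $\Omega\subset J$ on which $\phi$ is analytic, $\phi'>0$, and
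\begin{equation}\label{ode}
P=\tilde P\circ\phi,\qquad P^{(\nu)}=(\tilde P^{(\nu)}\circ\phi)\,(\phi')^\nu .
\end{equation}}

{\bf Proof.} We have $Sz(a,b)=SW(\phi(a),\phi(b))$ for $a<b$, and $Sz$ is a non-constant rational function of two variables. Suppose it depends on the first variable. For all but finitely many $b\in J$, the rational function $\rho_1=Sz(\cdot,b)$ is then non-constant. On $(0,b)$ we have $\rho_1=\rho_2\circ\phi$, where $\rho_2=SW(\cdot,\phi(b))$ is rational and necessarily non-constant.

The real poles and critical points of $\rho_2$ cut the line into finitely many open intervals. Since $\phi$ is strictly increasing, all but finitely many points of $(0,b)$ have a neighbourhood that $\phi$ maps into one such interval $I$. There $\phi=(\rho_2|_I)^{-1}\circ\rho_1$ is analytic, and $\phi'>0$ except at the zeros of $\rho_1'$. Letting $b\to\infty$ gives $\Omega$. If $Sz$ depends only on the second variable, fix $a$ instead, argue on $(a,\infty)$, and let $a\to0$.

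Let $U$ be a component of $\Omega$. On the open interval $\phi(U)$ we have $w=W$, so $\tilde f=\tilde P$ almost everywhere there. Also $f=P$ almost everywhere. As $\phi$ is a diffeomorphism on $U$, the equality $P=\tilde P\circ\phi$ holds almost everywhere on $U$, hence everywhere on $U$. For $a<b$ in $U$, subtract $\alpha P(a)+\beta P(b)$ from both sides of (\ref{E}), divide by $(b-a)^\nu$, and let $b\downarrow a$. By (\ref{taylor}) we obtain the second equality in (\ref{ode}). Lastly, $P$ is not constant because $Tf$ is not, and so $\tilde P$ is not constant either. The lemma is proved.

\medskip
{\bf Proof of Theorem 1. Sufficiency.} Put $f=g\circ Q_F$, $\tilde f=g$, $\phi=Q_F$ and $\tilde J=(l_F,r_F)$. The right-hand side of (\ref{main}) is $Tg(u,v)$, so (\ref{E}) holds for almost all $a<b$. Any pair $a<b$ can be approached by such pairs from below in both coordinates. Since $Tf$ and $Tg$ are continuous and $\phi$ is left-continuous, (\ref{E}) holds for all $a<b$. We show that $\phi$ is affine in both cases of Lemma~2.

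In case (b), differentiate the first equality of (\ref{ode}) twice and compare with the second, where $\nu=2$. This gives $(\tilde P'\circ\phi)\phi''=0$ on $\Omega$. Hence on each component $U$ of $\Omega$, $\phi$ equals an increasing affine map $\ell_U$, and $P=\tilde P\circ\ell_U$ as rational functions. For two components $U$ and $V$, the increasing affine map $\ell=\ell_V\circ\ell_U^{-1}$ satisfies $\tilde P\circ\ell=\tilde P$. If $\ell$ is not the identity, choose a real point that is neither fixed by $\ell$ nor a pole of $\tilde P$. Its orbit is infinite and $\tilde P$ is constant on it, which is impossible. So all the $\ell_U$ coincide, and $\phi$ is affine by left-continuity.

In case (a), suppose that $\phi$ is not affine. Then $\phi(a)=A-B/(a+s)$ with $B>0$ and $s\ge0$. With $f_*(x)=f(x-s)$, equation (\ref{E}) becomes
\begin{equation}\label{harm}
\int_0^1\left[f_*((1-t)a+tb)-f_*\Big(\frac{ab}{(1-t)b+ta}\Big)\right]p(t)\,dt=0,\qquad s<a<b.
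\end{equation}
Both arguments of $f_*$ are homogeneous of degree one in $(a,b)$. By Fubini's theorem, (\ref{harm}) therefore also holds for the smooth function $f_\eta(x)=\int f_*(\lambda x)\eta(\lambda)\,d\lambda$, where $\eta$ is any smooth probability density with compact support in $(1,2)$. The two arguments differ by
\[
\frac{t(1-t)(b-a)^2}{(1-t)b+ta}.
\]
Dividing by $(b-a)^2$ and letting $b\downarrow a$, we get
\[
\frac{f_\eta'(a)}{a}\int_0^1t(1-t)p(t)\,dt=0 .
\]
By (\ref{kappa}) and (\ref{second}), $f_\eta$ is constant. As the support of $\eta$ shrinks to $1$, $f_\eta\to f_*$ locally in $L^1$. So $f$ is constant almost everywhere and $\psi_F$ is constant, contrary to assumption. Thus $Q_F$ is affine, and (\ref{exp}) follows.

{\bf Necessity.} If $Q_F$ is affine, then $T(g\circ Q_F)(a,b)=Tg(Q_F(a),Q_F(b))$. By (\ref{version}), this is (\ref{main}). The proof is complete.

\section{Proof of Theorem 2}

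In the next two lemmas we assume that (\ref{E}) holds with $\tilde J=J$, that $Tf$ is not constant, and that $\phi$ is an increasing homeomorphism of $J$ onto itself which is {\it not affine}. A linear fractional function that tends to infinity at infinity is affine, so case (b) of Lemma~2 applies. Thus $z$ and $w=W$ are rational functions without poles in $J$, and Lemma~3 is available. By continuity, $P=\tilde P\circ\phi$ on all of $J$.

\medskip
{\bf Lemma 4.} {\it The functions $z$ and $w$ are polynomials.}

\medskip
{\bf Proof.} The assumptions are unchanged if we exchange $f$ with $\tilde f$ and replace $\phi$ by $\phi^{-1}$. So it is enough to consider $z$. Suppose that $z$ has a pole $x_0\in\mathbb C$.

Take a bounded open interval $U\subset\Omega$. Since $P=\tilde P\circ\phi$, the field $\mathbb C(x,\phi)$ of meromorphic functions on $U$ is a finite extension of $\mathbb C(x)$. The field of formal Puiseux series over $\mathbb C$ is algebraically closed (Walker (1950), Chapter IV). Hence, for some integer $e\ge1$, there is an embedding over $\mathbb C$ of $\mathbb C(x,\phi)$ into the formal Laurent series in $\tau$ that sends $x$ to $x_0+\tau^e$. Let $y(\tau)$ be the image of $\phi$; it is not constant. For each real $b>\sup U$, equation (\ref{E}) with $a\in U$ is an identity in $\mathbb C(x,\phi)$. Therefore
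\begin{equation}\label{puiseux}
Sz(x_0+\tau^e,b)=Sw(y(\tau),\phi(b)),\qquad b>\sup U.
\end{equation}

Let $\kappa\ge1$ be the least integer with $p^{(\kappa-1)}(0)\ne0$. Note that $b\ne x_0$. In (\ref{parts}), the pole of highest order at $a=x_0$ comes only from the term containing $z^{(d-\kappa+1)}(a)/(b-a)^\kappa$. So the leading term on the left of (\ref{puiseux}) is
\[
C(b-x_0)^{-\kappa}\tau^{-M},
\]
where $C\ne0$ and $M>0$ do not depend on $b$.

Suppose that $y$ has a pole at $\tau=0$. Then
\[
\frac1{\phi(b)-y}=-\sum_{j\ge0}\phi(b)^jy^{-j-1}
\]
is a power series in $\tau$ whose coefficients are polynomials in $\phi(b)$. On the right of (\ref{puiseux}), the terms containing $w^{(d-i)}(\phi(b))$ thus have no negative powers of $\tau$, and the coefficient of $\tau^{-M}$ is a fixed polynomial in $\phi(b)$. It equals $C(b-x_0)^{-\kappa}$, which is non-zero and tends to $0$ as $b\to\infty$. This is impossible, since $\phi(b)\to\infty$.

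Hence $y_0=y(0)$ is finite. It is a pole of $w$, for otherwise the right-hand side of (\ref{puiseux}) would have no negative powers when $\phi(b)\ne y_0$. In particular $y_0\notin J$. As above, the leading coefficient on the right is $\tilde C(\phi(b)-y_0)^{-\kappa}$, with $\tilde C\ne0$ independent of $b$. It follows that
\[
\left(\frac{\phi(b)-y_0}{b-x_0}\right)^{\kappa}=\frac{\tilde C}{C},\qquad b>\sup U.
\]
The ratio in parentheses is continuous and takes finitely many values, so it is constant. Thus $\phi$ is affine on $(\sup U,\infty)$. Since $\sup U$ can be arbitrarily small, $\phi$ is affine on $J$. This contradiction proves the lemma.

\medskip
{\bf Lemma 5.} {\it The polynomials $P$ and $\tilde P$ have degree less than $\nu$.}

\medskip
{\bf Proof.} By (\ref{ode}), if one of the two degrees is less than $\nu$, so is the other. Suppose that both are at least $\nu$. For a polynomial $V$ of degree $n\ge\nu$, put
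\[
I_V=\frac{V^{(\nu)}\,V^{\nu-1}}{(V')^{\nu}},\qquad\mbox{so that}\qquad
\lim_{a\to\infty}I_V(a)=\prod_{i=1}^{\nu-1}\Big(1-\frac in\Big).
\]
This limit is positive and strictly increasing in $n$. By (\ref{ode}) and continuity, $I_P(a)=I_{\tilde P}(\phi(a))$ for all large $a$. Hence $P$ and $\tilde P$ have the same degree $n$. Their leading coefficients have the same sign, because $P=\tilde P\circ\phi$.

Choose an increasing affine map $\ell$ such that $V=\tilde P\circ\ell$ and $P$ have the same coefficients in degrees $n$ and $n-1$. Put $\chi=\ell^{-1}\circ\phi$. Then $P=V\circ\chi$ on $J$, and $I_P(a)=I_V(\chi(a))$ for large $a$.

We claim that $P=V$. If not, $P-V$ has degree $n-q$ with $2\le q\le n$. As $a\to\infty$ we have $\chi(a)/a\to1$. The mean value theorem, applied to $V(\chi(a))-V(a)=P(a)-V(a)$, gives $\chi(a)-a=O(a^{1-q})$. The rational function $I_V$ is bounded at infinity, so $I_V'(a)=O(a^{-2})$. Consequently
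\begin{equation}\label{small}
I_P(a)-I_V(a)=I_V(\chi(a))-I_V(a)=O(a^{-q-1}).
\end{equation}
On the other hand, let $\varepsilon\ne0$ be the ratio of the leading coefficients of $P-V$ and $V$. For $0\le i\le\nu$,
\[
\frac{P^{(i)}(a)}{V^{(i)}(a)}=1+\varepsilon\binom{n-q}{i}\binom{n}{i}^{-1}a^{-q}+O(a^{-q-1}).
\]
Therefore
\[
\frac{I_P(a)}{I_V(a)}=1+\varepsilon\delta a^{-q}+O(a^{-q-1}),\qquad
\delta=\binom{n-q}{\nu}\binom{n}{\nu}^{-1}+\frac{\nu q}{n}-1 .
\]
Draw $\nu$ objects without replacement from $n$ objects of which $q$ are marked, and let $Y$ count the marked objects drawn. Then
\[
\delta=\Pr(Y=0)+EY-1=E\max(Y-1,0)>0,
\]
because $q\ge2$ and $\nu\ge2$. This contradicts (\ref{small}) and proves the claim.

Thus $P=P\circ\chi$ on $J$, and so $\chi(a)=a$ for large $a$. Let $s\ge0$ be the least number such that $\chi$ is the identity on $(s,\infty)$. If $s>0$, then $\chi(s)=s$. For $a$ slightly less than $s$, both $a$ and $\chi(a)$ then lie in an interval $(s-\epsilon,s)$ on which $P$ is injective. This gives $\chi(a)=a$, against the choice of $s$. Hence $s=0$ and $\phi=\ell$ is affine, a contradiction. The lemma is proved.

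\medskip
{\bf Proof of Theorem 2.} Both $H_F$ and $H_G$ are non-decreasing and map $(l_F,r_F)$ onto $J$. As the supports agree, $H_F(u)=H_F(v)$ if and only if $H_G(u)=H_G(v)$. So $H_G=\phi\circ H_F$ for an increasing bijection $\phi$ of $J$, which is a homeomorphism, and $Q_F=Q_G\circ\phi$. Put $f=g\circ Q_F$ and $\tilde f=g\circ Q_G$. Then $f=\tilde f\circ\phi$, and by (\ref{version}) the equality $\psi_F=\psi_G$ is equivalent to (\ref{E}).

{\bf Sufficiency.} Let $\psi_F=\psi_G$. If $\phi$ is affine, then $\phi(a)=\theta a$, which is (i). Otherwise, by Lemmas 4 and 5, $P$ and $\tilde P$ are polynomials of degree less than $\nu$. From $P=\tilde P\circ\phi$ we get $P(H_F)=\tilde P(H_G)$. Since $f=P$ and $\tilde f=\tilde P$ almost everywhere, $g$ equals this function almost everywhere with respect to $F$ and to $G$. This is (ii).

{\bf Necessity.} Under (i), $\phi(a)=\theta a$, and (\ref{E}) follows from the definition of $T$. Under (ii), $f=P$ and $\tilde f=\tilde P$ almost everywhere, and $P=\tilde P\circ\phi$. By the remark after (\ref{taylor}), both sides of (\ref{E}) equal $\alpha P(a)+\beta P(b)$. The proof is complete.

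\section{Proof of Theorem 3}

Put $f=g\circ Q_F$. This function is not almost everywhere constant, and (\ref{linear}) means that
\begin{equation}\label{mv}
Tf(a,b)=Af(a)+Bf(b)+C\qquad\mbox{for almost all }0<a<b.
\end{equation}

{\bf Sufficiency.} Assume (\ref{mv}). Let $\eta$ be a smooth probability density with compact support in $(0,1)$, and let $f_\epsilon(x)=\int f(x+\epsilon s)\eta(s)\,ds$. By Fubini's theorem and continuity, the smooth function $f_\epsilon$ satisfies (\ref{mv}) for all $0<a<b$. As $\epsilon\downarrow0$, $f_\epsilon\to f$ locally in $L^1$, so $f_\epsilon$ is non-constant for small $\epsilon$.

Letting $b\downarrow a$ gives $(\mu_0-A-B)f_\epsilon(a)=C$ for all $a$. Hence $A+B=\mu_0$ and $C=0$. The terms of first order in $b-a$ give $(\mu_1-B)f_\epsilon'(a)=0$, so $B=\beta$ and $A=\alpha$. Now (\ref{taylor}) gives $f_\epsilon^{(\nu)}=0$. The polynomials of degree less than $\nu$ form a finite-dimensional space, so the limit $f$ equals one of them almost everywhere.

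{\bf Necessity.} By the remark after (\ref{taylor}), every polynomial of degree less than $\nu$ satisfies (\ref{mv}) with $(A,B,C)=(\alpha,\beta,0)$. The proof is complete.

\medskip
{\bf Proof of Corollary 3.} Here $g(x)=x$ and $\beta=-\alpha=(j-i)/N$. By Theorem~3 and left-continuity, the identity holds if and only if $Q_F$ is a polynomial of degree less than $\nu$. The sum in (\ref{kappa}) equals $(j-i)(N-i-j)$, so $\nu=2$ when $i+j\ne N$. If $i+j=N$, then $\mu_1=\mu_2$, and $p(t)$ is a positive multiple of
\[
t^{j-1}(1-t)^{i-1}-t^{i-1}(1-t)^{j-1},
\]
which has the sign of $t-1/2$ on $(0,1)$. Therefore
\[
\mu_2-\mu_3=\int_0^1\Big(t-\frac12\Big)\,t(1-t)\,p(t)\,dt>0,
\]
and $\nu=3$. The polynomials of degree at most two that increase strictly on $J$ are exactly those in the statement. The corollary is proved.

\end{document}
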